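\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{maintheorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\term}[1]{\textbf{\textit{#1}}}

\title{Quoridor is PSPACE-Complete on Boards with Six Files}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quoridor is a board game in which two pawns race across a grid while the players obstruct them with walls. Deciding whether a player can force a win from a given position, with given wall supplies, was recently proved PSPACE-complete by Drop, Rin, and van der Velde, and independently by Carboni and Muscillo. In both proofs the board grows in both dimensions. We show that one dimension is enough: the problem is PSPACE-complete on boards with any fixed number $w\ge 6$ of files, and on boards with any fixed number $h\ge 7$ of ranks. The same holds for the variant Maze Attack. We reduce from quantified Boolean formulas, by way of a counter whose value is stored as the difference in length between two paths.
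\end{abstract}

\section{Introduction}

Mirko Marchesi's game Quoridor is a race between two pawns on a $9\times 9$ board. Instead of advancing, a player may spend a turn and one of a limited number of walls to make a route longer. The complexity of the game on larger boards was listed as open by Demaine and Hearn~\cite{DH} and was determined in 2026. Drop, Rin, and van der Velde~\cite{DRV} proved PSPACE-completeness on square boards, reducing from a formula game of Schaefer~\cite{Schaefer}. Carboni and Muscillo~\cite{CM} independently gave a reduction from Reisch's planar graph Hex~\cite{Reisch}, which also covers the related games Maze Attack, Pinko Pallino, and Blockade.

Each of these reductions draws its input in two dimensions, the first as an array of clauses against variables and the second as a planar graph. They therefore say nothing about boards with one side of fixed length. Such boards have bounded pathwidth, a restriction under which many hard problems become easy. We show that Quoridor remains PSPACE-complete on a board only six squares wide. In particular, lengthening the commercial board in either direction, while keeping its other side at nine squares, already gives a PSPACE-complete game.

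Several of our ingredients come from earlier work. From~\cite{DRV} we take the $2\times2$ box that holds either a horizontal or a vertical wall, the tactic of securing a route by blocking one's own alternatives, and the device of checking a formula by choosing a clause and then a literal. As in~\cite{CM}, the pawns are kept apart and one of them serves as a clock. Our intermediate problem is a relative of the subset-sum games and bounded one-counter automata studied by Fearnley and Jurdzi\'nski~\cite{FJ}. It is hard because choices are made in one order and read in another, a phenomenon known from quantified formulas given by decision diagrams~\cite{CLLM} or having bounded width~\cite{AO}. Controlling the order of play through the sizes of local stakes is familiar from hardness proofs for sums of games, such as Wolfe's for Go endgames~\cite{Wolfe}. The only external result needed in our proof is the PSPACE-completeness of deciding the truth of a quantified 3-CNF formula~\cite{Stockmeyer}.

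Sections~\ref{sec:rules} and~\ref{sec:results} give the rules and state the results. Section~\ref{sec:prelim} treats the intermediate problem and the single gadget that we use. The reduction is in Section~\ref{sec:proof}, and Section~\ref{sec:disc} lists what remains open.

\subsection{Game rules}\label{sec:rules}

The board is a rectangle of unit squares, with columns called \emph{files} and rows called \emph{ranks}. Square $(i,j)$, in file $i$ and rank $j$, occupies $[i-1,i]\times[j-1,j]$. A wall is a segment of length two centered at an interior grid point. We write
\[
H(x,y)=[x-1,x+1]\times\{y\},\qquad V(x,y)=\{x\}\times[y-1,y+1].
\]
Thus $H(x,y)$ separates ranks $y$ and $y+1$ in files $x$ and $x+1$, while $V(x,y)$ separates files $x$ and $x+1$ in ranks $y$ and $y+1$. Two walls \emph{conflict} if they have the same center or share a unit segment. As usual, a wall may pass between two walls that meet end to end. We regard the board as a graph in which two squares are adjacent if they share a side not covered by a wall.

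White (she) and Black (he) each have a pawn and a supply of walls. White wins by bringing her pawn to the top rank first, and Black by bringing his to the bottom rank first. They take turns, and on each turn a player either moves their pawn to an adjacent square or places a wall from their supply. A placement is \emph{legal} if the wall conflicts with no wall on the board and leaves each pawn a path to its goal rank. Placed walls stay for the rest of the game. There are also rules for jumping over an adjacent pawn (see~\cite{DRV}), but these never apply in the positions we construct. Maze Attack has the same rules except that jumping is forbidden~\cite{CM}.

\subsection{Results}\label{sec:results}

A \emph{position} consists of a board, given square by square, together with the walls on it, the locations of the pawns, the two remaining supplies, and the player to move. The problem \textsc{Quoridor} asks whether White can force a win from a given position.

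\begin{maintheorem}
\textsc{Quoridor} is PSPACE-complete on boards with exactly $w$ files, for every fixed $w\ge6$, and on boards with exactly $h$ ranks, for every fixed $h\ge7$.
\end{maintheorem}

We prove hardness by reduction from the following \term{counter game}.

\begin{quote}
An instance consists of a bound $U\ge1$ in unary, a list of $n$ \term{steps} with $n\ge2$ even, and a permutation $\sigma$ of $\{1,\dots,n\}$. Step $i$ is a pair $(\alpha_i^0,\alpha_i^1)$ of integers of absolute value at most $2U$. On turn $t=1,\dots,n$, one entry of step $\sigma(t)$ is chosen as the \term{increment} of that step. White chooses if $t$ is odd and Black if $t$ is even. Afterward, let $c_k$ be the sum of the increments of steps $1,\dots,k$, which we call the value of the counter after step $k$. Black wins if $0\le c_k\le U$ for all $k$ and $c_n=0$. Otherwise White wins.
\end{quote}

The upper bound is due to~\cite{DRV}. We recall the argument, which does not depend on the shape of the board or on the jumping rule.

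\begin{theorem}\label{thm:in}
\textsc{Quoridor} on rectangular boards is in PSPACE.
\end{theorem}

\begin{proof}
A board with $S$ squares holds fewer than $S$ walls, and at most $2S^2$ different positions can occur between successive placements. If White can force a win, then a strategy that always minimizes the worst-case number of remaining moves never lets a position repeat. So she can win within $2S^3$ moves. A depth-first search to this depth uses polynomial space.
\end{proof}

\begin{theorem}\label{thm:hard}
\textsc{Quoridor} is PSPACE-hard on boards with $w$ files, for every fixed $w\ge 6$, and on boards with $h$ ranks, for every fixed $h\ge7$.
\end{theorem}

The construction permits any number of additional files, so it also yields the theorem of~\cite{DRV} for square boards. It has two further consequences.

\begin{corollary}\label{cor:apart}
The main theorem holds even for positions in which the pawns can never become adjacent and one of the players has a forced win. It therefore also holds for Maze Attack.
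\end{corollary}

\begin{corollary}\label{cor:reach}
For every fixed $w\ge6$, \textsc{Quoridor} on boards with $w$ files is PSPACE-hard even for positions that arise by legal play from the starting position, where each player starts with $\lfloor 10S/81\rfloor$ walls on a board of $S$ squares.
\end{corollary}

\section{Preliminary constructions and definitions}\label{sec:prelim}

\subsection{Filters}

For an integer $r\in[0,U]$, the \term{filter} for $r$ is the pair of consecutive steps
\[
(-r-1,\;U+1-r),\qquad (r+1,\;r-U-1).
\]
Suppose the counter enters the filter with value $z\in[0,U]$. In the first step, the first entry keeps the counter in $[0,U]$ exactly when $z>r$, and the second exactly when $z<r$. The second step can undo either choice. Moreover, the two increments always sum to $0$ modulo $U+2$. So the counter can pass through the filter within $[0,U]$ if and only if $z\ne r$, and whenever it does so, it leaves with value $z$.

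\begin{lemma}\label{lem:counter}
Deciding the winner of the counter game is PSPACE-hard.
\end{lemma}

\begin{proof}
Let $\Phi$ be a quantified formula with variables $x_1,\dots,x_v$, quantified in that order, and clauses $C_0,\dots,C_{s-1}$. Each clause has three literals, numbered $0,1,2$. Put $U=6s-1$ and list the following steps.
\begin{enumerate}
\item There are $s-1$ copies of $(0,6)$.
\item There are two copies of $(0,2)$.
\item For each $i=1,\dots,v$ there is a block consisting of, in order:
\begin{itemize}
\item a step $(0,1)$, whose increment is the value of $x_i$;
\item a filter for each number $6j+2\ell+\beta$ such that literal $\ell$ of $C_j$ involves $x_i$ and is false when $x_i=\beta\in\{0,1\}$;
\item a step $(0,-1)$;
\item a filter for each odd number in $[0,U]$.
\end{itemize}
\item There are $U$ copies of $(0,-1)$.
\end{enumerate}
The steps for $x_1,\dots,x_v$ are decided first, the universal ones by White and the existential ones by Black. Next White decides the steps in item~1. Finally Black decides all the others. We append steps $(0,0)$ to the list and insert them into this order of play so that White starts, the players alternate, and the number of steps is even. The instance has polynomial size.

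After items~1 and~2 the counter equals $z=6j+2\ell$, where White has selected the clause $C_j$ and Black its literal $\ell$. Suppose the counter enters block $i$ with value $z$. It can pass the first group of filters if and only if the value of $x_i$ does not falsify the selected literal. The next step can return it to $z$. Any other result is $z\pm1$, which is negative or is stopped by the second group of filters. Hence Black can keep the counter in range throughout item~3 exactly when the selected literal is true, and he can then bring it to zero in item~4. So Black wins if and only if $\Phi$ is true.
\end{proof}

\subsection{Frames}

Let $p,q\ge8$ be multiples of four, and put
\[
a=p/2+1,\qquad b=q/2+1,\qquad \tau=a+b.
\]
Then $a$ and $b$ are odd and $\tau$ is even. The \term{frame} $F(p,q)$ occupies files $1,\dots,6$ and ranks $1,\dots,\tau$. It has the following walls (see Fig.~\ref{fig:frame}).
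\[
\begin{array}{ll@{\qquad}ll}
\multicolumn{2}{l}{\text{Lower half}}&\multicolumn{2}{l}{\text{Upper half}}\\[2pt]
H(1,y),& y\text{ odd},\ 1\le y\le a-2 & H(5,y),& y\text{ odd},\ a+2\le y\le\tau-1\\
H(2,y),& y\text{ even},\ 2\le y\le a-3 & H(4,y),& y\text{ even},\ a+3\le y\le\tau-2\\
V(3,y),& y\text{ odd},\ 3\le y\le a-2 & V(3,y),& y\text{ odd},\ a+2\le y\le\tau-3\\
V(4,y),\,V(5,y),& y\text{ odd},\ 1\le y\le a & V(1,y),\,V(2,y),& y\text{ odd},\ a\le y\le\tau-1
\end{array}
\]
The lines $y=0$ and $y=\tau$ are its \term{seams}. Each seam carries the three walls $H(2,y)$, $H(4,y)$, $V(3,y)$, so it can be crossed only in files~1 and~6. No two of the listed walls conflict. A half-turn takes $F(p,q)$ to $F(q,p)$, so facts about the lower half carry over to the upper half.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=.55,baseline=0pt]
\fill[gray!25] (2,6) rectangle (4,8);
\draw[gray!50] (0,0) grid (6,14);
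\foreach \x/\y in {1/1,1/3,1/5,2/2,2/4,5/9,5/11,5/13,4/10,4/12,2/0,4/0,2/14,4/14}
  \draw[line width=2pt] (\x-.87,\y)--(\x+.87,\y);
\foreach \x/\y in {3/0,3/3,3/5,3/9,3/11,3/14,4/1,4/3,4/5,4/7,5/1,5/3,5/5,5/7,1/7,1/9,1/11,1/13,2/7,2/9,2/11,2/13}
  \draw[line width=2pt] (\x,\y-.87)--(\x,\y+.87);
\begin{scope}[font=\scriptsize]
\node at (.5,.5) {$L^-$}; \node at (5.55,.5) {$R^-$};
\node at (.5,13.5) {$L^+$}; \node at (5.5,13.5) {$R^+$};
\node at (2.5,1.5) {$A$}; \node at (2.5,5.5) {$P$};
\node at (3.5,8.5) {$Q$}; \node at (3.5,12.5) {$D$};
\end{scope}
\end{tikzpicture}
\qquad\qquad
\begin{tikzpicture}[scale=.85,baseline=0pt,font=\small]
\filldraw[fill=gray!25] (1.5,4) rectangle (2.5,5);
\foreach \x/\y in {1.5/4,2.5/4,1.5/5,2.5/5} \fill (\x,\y) circle (2pt);
\node (Lm) at (0,0) {$L^-$}; \node (A) at (0,1.2) {$A$};
\node (P) at (0,4) {$P$}; \node (Lp) at (0,9) {$L^+$};
\node (Rm) at (4,0) {$R^-$}; \node (Q) at (4,5) {$Q$};
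\node (D) at (4,7.8) {$D$}; \node (Rp) at (4,9) {$R^+$};
\draw (Lm)--node[left]{$3$}(A);
\draw[very thick] (A)--node[left]{$3a-9$}(P);
\draw (P)--node[left]{$b+3$}(Lp);
\draw (Rm)--node[right]{$a+3$}(Q);
\draw[very thick] (Q)--node[right]{$3b-9$}(D);
\draw (D)--node[right]{$3$}(Rp);
\draw (A)--node[below right]{$a-1$}(2.5,4);
\draw (1.5,5)--node[above left]{$b-1$}(D);
\draw (P)--node[above]{$1$}(1.5,4);
\draw (2.5,5)--node[below]{$1$}(Q);
\end{tikzpicture}
\caption{Left: the frame $F(12,12)$, with $a=b=7$ and the box shaded. Right: the graph of a general frame, with path lengths shown and dead ends omitted. The two heavy lines are the serpentines.}
\label{fig:frame}
\end{figure}

The \term{terminals} of the frame are $L^-=(1,1)$, $R^-=(6,1)$, $L^+=(1,\tau)$, and $R^+=(6,\tau)$. Its \term{box} consists of the four squares around the point $(3,a)$, which form a 4-cycle. We also name the squares
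\[
A=(3,2),\qquad P=(3,a-1),\qquad Q=(4,a+2),\qquad D=(4,\tau-1).
\]
Paths of length three join $L^-$ to $A$ and $D$ to $R^+$. Single edges join $P$ to the box square $(3,a)$ and $Q$ to the box square $(4,a+1)$. There are also six long paths, called \term{strands}.
\begin{itemize}
\item The two \term{serpentines} run from $A$ to $P$ through files 1--3, and from $Q$ to $D$ through files 4--6. They take six moves for every two ranks, so their lengths are $3a-9$ and $3b-9$.
\item The two \term{shortcuts} run from $A$ up file~4 to $(4,a)$, and from $(3,a+1)$ up file~3 to $D$. Their lengths are $a-1$ and $b-1$.
\item The two \term{flanks} run from $R^-$ up file~6 and across to $Q$, and from $P$ across to file~1 and up to $L^+$. Their lengths are $a+3$ and $b+3$.
\end{itemize}
The rest of the frame consists of four \term{dead ends}: the square $(4,1)$, the square $(3,\tau)$, ranks $1,\dots,a+1$ of file~5, and ranks $a,\dots,\tau$ of file~2.

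The two \term{box walls} are $H(3,a)$ and $V(3,a)$. We call the frame, and its box, \term{open} if $H(3,a)$ is present, \term{closed} if $V(3,a)$ is present, and \term{empty} otherwise. A box that is open or closed is \term{filled}.

A \term{traversal} is a simple path within the frame from $L^-$ or $R^-$ to $L^+$ or $R^+$. Its \term{cost} is its number of squares minus $\tau$. Costs are nonnegative, since a traversal visits every rank.

\begin{lemma}\label{lem:cost}
The traversals of a filled frame are exactly those in the following table. Each has a cost between the listed \term{nominal cost} and the nominal cost plus~$8$.
\[
\begin{array}{l|l|c|c}
\text{State}&\text{Traversal}&\text{Cost}&\text{Nominal cost}\\\hline
\text{open}&L^-APL^+\text{ by the shortcut}&8&0\\
&R^-QDR^+\text{ by the shortcut}&8&0\\
&L^-APL^+\text{ by the serpentine}&p&p\\
&R^-QDR^+\text{ by the serpentine}&q&q\\\hline
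\text{closed}&L^-APL^+&p&p\\
&R^-QDR^+&q&q\\
&L^-APDR^+&p+1&p\\
&L^-AQDR^+&q+1&q\\
&R^-QAPL^+&2p+3&2p\\
&R^-QDPL^+&2q+3&2q\\
&R^-QAPDR^+&2p+4&2p\\
&L^-AQDPL^+&2q+4&2q
\end{array}
\]
Moreover, a closed frame is connected.
\end{lemma}

\begin{proof}
In an open frame, the shortcuts extend through the box to paths from $A$ to $P$ and from $Q$ to $D$, of lengths $a+1$ and $b+1$. The frame then has two components, each with one cycle. In a closed frame, the shortcuts extend instead to paths from $A$ to $Q$ and from $P$ to $D$, of the same lengths. Apart from dead ends, the frame is then the cycle $APDQ$, with $L^-,L^+,R^+,R^-$ attached at $A,P,D,Q$ respectively. So each choice of entrance and exit gives two traversals. The costs follow by adding the lengths above and using $p=2a-2$ and $q=2b-2$. For example, $R^-QAPL^+$ has $(a+3)+(a+1)+(3a-9)+(b+3)$ edges, and hence cost $4a-1=2p+3$.
\end{proof}

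\subsection{Lanes and cutting walls}

The corridors of~\cite{DRV,CM} are braced from outside so that no wall fits across them. Our frames have no room for such bracing, and every strand can be blocked. What protects them is that a single wall cannot do much harm.

The two \term{lanes} of a filled frame are the first two traversals listed for its state in Lemma~\ref{lem:cost}. The two strands that lie on neither lane are \term{spare}. These are the serpentines of an open frame and the shortcuts of a closed frame. A \term{cutting wall} for a strand is a wall that removes at least one of its edges and removes only edges of that strand or of dead ends.

\begin{lemma}\label{lem:geometry}
Among the walls that conflict with no wall of the empty frame $F(p,q)$:
\begin{enumerate}
\item[(a)] only box walls conflict with a box wall;
\item[(b)] for either state, no wall other than a box wall removes an edge from both lanes of that state;
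\item[(c)] every strand has at least $\min(p,q)/4-1$ cutting walls.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The other candidates are $H(2,a)$, $H(4,a)$, $V(3,a-1)$, and $V(3,a+1)$. They conflict with $V(2,a)$, $V(4,a)$, $V(3,a-2)$, and $V(3,a+2)$ respectively.

(b) The two edges removed by a wall are opposite sides of a $2\times2$ block of squares. If they lie on different lanes, each square of the block shares a side with a square of the other lane. In the closed state, the left lane lies in files 1--3 up to rank $a-1$ and in file~1 afterward. The right lane lies in file~6 up to rank $a+1$ and in files 4--6 afterward. No square of one shares a side with a square of the other. In the open state, the lanes are
\begin{align*}
&(1,1),(2,1),(3,1),(3,2),\ (4,2),\dots,(4,a),\ (3,a),(3,a-1),(2,a-1),\ (1,a-1),\dots,(1,\tau);\\
&(6,1),\dots,(6,a+2),\ (5,a+2),(4,a+2),(4,a+1),\\
&\hspace{8em}(3,a+1),\dots,(3,\tau-1),\ (4,\tau-1),(4,\tau),(5,\tau),(6,\tau).
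\end{align*}
Squares of different lanes share a side only within the box, so the block must be the box.

(c) For each even $y$ with $2\le y\le a-3$, the walls $V(1,y)$, $H(4,y)$, and $H(5,y)$ are cutting walls for the lower serpentine, shortcut, and flank respectively. None of them conflicts with a wall of the frame. There are $(a-3)/2=p/4-1$ such values of $y$. The upper half is symmetric.
\end{proof}

\section{Proof}\label{sec:proof}

We treat boards with a fixed number of files first. Section~\ref{sec:variants} adapts the construction to a fixed number of ranks.

\subsection{Proof outline}

Black's pawn stands in a corridor that cannot be blocked, and so sets a deadline. White's pawn stands at the bottom of a stack of frames. Some frames, the \emph{links}, are closed from the start. The others, the \emph{switches}, are empty. Each step of the counter game has two switches, one for each entry. In the intended play White opens one of them and Black closes the other, and the closed one gives the increment.

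Closing a switch lengthens both of its lanes by a large amount. The amounts vary between switches, and this makes the players take the switches in the order given by $\sigma$, wherever they lie in the stack. Closing a switch also changes the \emph{difference} between the two lanes in proportion to the increment. The accumulated difference represents the counter. If the counter leaves $[0,U]$, White saves time by changing lanes at a link. If it ends at a nonzero value, she saves time by following the shorter side throughout. Either saving is enough to meet the deadline.

It remains to deal with walls placed elsewhere. Black has exactly enough walls to close half of the switches. If he closes fewer, White gains a large lead. He needs at least two walls elsewhere to cause the delay that one box wall would have caused, so he cannot recover. To ensure this, White cuts all her unneeded strands before she starts to walk.

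\subsection{Proof details}

\subsubsection{Position construction and terminology}

Fix an instance of the counter game and set
\[
N=3n,\qquad m=N/2,\qquad K=100N,\qquad \lambda=2KU,\qquad \gamma=N\lambda,\qquad W=4N^3\lambda.
\]
Note that $N\ge6$ and that $K,\lambda,\gamma,W$ are multiples of four.

A \term{link} is a closed copy of $F(\lambda,\lambda)$. A \term{switch} of \term{level} $e$ and \term{shift} $\alpha$ is an initially empty copy of
\[
F(\omega+K\alpha,\ \omega-K\alpha),\qquad\text{where }\omega=W+\gamma e
\]
is its \term{weight}. We use $N$ switches. For each turn $t$, step $i=\sigma(t)$ gets two switches of level $2(n-t)+1$, with shifts $\alpha_i^0$ and $\alpha_i^1$. There is also one \term{spacer} switch of level $2(n-t)$ and shift~$0$. Since $K|\alpha|\le\lambda$ and $0\le e<N$, the parameters $p,q$ of a switch of weight $\omega$ satisfy
\begin{equation}\label{eq:range}
W-\lambda\le\omega-\lambda\le p,q\le\omega+\lambda\le W^+,\qquad\text{where }W^+=W+N^2\lambda.
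\end{equation}

A \term{zone} consists of three consecutive frames: a link, a switch, and a link. Starting at rank~1, we stack the following in files 1--6, with consecutive frames sharing a seam:
\begin{enumerate}
\item one link;
\item the two zones of step $1$, then the two zones of step $2$, and so on up to step $n$;
\item the $n$ zones of the spacers, in any order;
\item one link.
\end{enumerate}
There are $2N+2$ links and $3N+2$ frames. Let $T$ be their total height. Rank $T+1$ is White's goal rank, and her pawn starts at $(1,1)$. The six squares of rank~$0$ below the stack form the \term{cellar}, which is sealed from below by $H(1,-1)$, $H(3,-1)$, and $H(5,-1)$. The seam wall $V(3,0)$ divides it into two dead ends. If $w>6$, we add a \term{fence} of walls $V(6,y)$ for all even $y$ with $0\le y\le T$.

List the levels of the switches as $e_1\ge e_2\ge\dots\ge e_N$. The two switches of step $\sigma(t)$ occupy places $3t-2$ and $3t-1$ in this list, and a spacer occupies place $3t$. Define
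\[
E=e_2+e_4+\dots+e_N,\qquad \Pi=(2N+2)\lambda+mW+\gamma E,\qquad d=T+\Pi-K/2.
\]
The number $d$ is even. Black's pawn starts at $(1,-1)$, and the bottom rank is rank $-d-1$. The walls $V(1,y)$ for $y=-2,-4,\dots,-d$ confine him to file~1. He thus has a single path to his goal. It has length $d$, and no legal wall can block it. The pawns cannot become adjacent before the game ends.

Black has $m$ walls in his supply. White has $7N$ walls; any larger number would also do. White is to move.

\begin{proposition}\label{prop:size}
The position can be constructed in time polynomial in $n$, $U$, and $w$.
\end{proposition}

\begin{proof}
By~\eqref{eq:range}, every frame has height $O(W)$. Hence $T$ and $d$ are $O(NW)=O(n^5U)$. All walls have been listed explicitly.
\end{proof}

\subsubsection{Lengths of routes}

\term{White's graph} consists of the squares of the stack and the cellar, together with one vertex representing her whole goal rank. A \term{route} is a simple path in this graph from her pawn to that vertex.

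No new wall can be centered at a point $(x,y)$, with $0\le x\le6$, of a seam between two frames. Indeed, the points with $x=0$ or $x=6$ lie on the edge of the board or are centers of fence walls, and those with $x=2,3,4$ are centers of seam walls. The walls $H(1,y)$ and $H(5,y)$ conflict with seam walls, while $V(1,y)$ and $V(5,y)$ conflict with $V(1,y-1)$ and $V(5,y+1)$. Consequently the two edges across such a seam are never removed, and each new wall affects at most one frame. We say that the wall \emph{lies in} that frame.

A route crosses each seam above the pawn an odd number of times and at most twice, hence exactly once. So a route from $(1,1)$ is made of one traversal of each frame. Let its nominal cost $\nu$ be the sum of the nominal costs of these traversals, counting $0$ for empty frames. By Lemma~\ref{lem:cost},
\begin{align}
\text{length}&\ge T+\nu,\label{eq:lower}\\
\text{length}&\le T+\nu+27N\qquad\text{if no box is empty}.\label{eq:upper}
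\end{align}
Since $8(3N+2)<27N$, the second bound has at least one move to spare.

Call a set $B$ of $m$ switches \term{regular} if its levels sum to $E$ and it contains exactly one of the two switches of each step. The shifts of these switches then give an increment for every step, and we say that $B$ \term{favors} the player who wins the counter game with those increments.

\begin{lemma}\label{lem:routes}
Suppose that only box walls have been added to the initial position, and let $B$ be the set of closed switches. Consider routes from $(1,1)$.
\begin{enumerate}
\item[(a)] If the weights in $B$ sum to at least $mW+\gamma(E+1)$, then every route has $\nu\ge\Pi$.
\end{enumerate}
Suppose further that $|B|=m$ and all other switches are open.
\begin{enumerate}
\item[(b)] If the levels in $B$ sum to at most $E-1$, then some route has $\nu\le\Pi-K$.
\item[(c)] If $B$ is regular and favors White, then some route has $\nu\le\Pi-K$.
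\item[(d)] If $B$ is regular and favors Black, then every route has $\nu\ge\Pi$.
\end{enumerate}
The routes in (b) and (c) can be chosen to leave the last frame at $R^+$.
\end{lemma}

\begin{proof}
(a) Every traversal of a link has nominal cost at least $\lambda$. Every traversal of a closed switch of weight $\omega$ has nominal cost at least $\omega-\lambda$. Hence $\nu\ge\Pi+\gamma-N\lambda=\Pi$.

For the upper bounds, note that a link can be traversed at nominal cost $\lambda$ along either lane or from left to right, and at nominal cost $2\lambda$ from right to left. So White can choose either side in the first link, and finish on the right in the last link, at nominal cost $\lambda$ each.

(b) Keeping to the right lanes gives $\nu\le\Pi-\gamma+m\lambda=\Pi-m\lambda\le\Pi-K$.

For (c) and (d), assign a pair $(\omega,\alpha)$ to each frame: its weight and shift for a closed switch, $(\lambda,0)$ for a link, and $(0,0)$ for an open switch. The left lane of each frame then has nominal cost $\omega+K\alpha$, and the right lane $\omega-K\alpha$. Since $B$ is regular, the values $\omega$ sum to $\Pi$, and the values $\alpha$ below any seam sum to one of $c_0=0,c_1,\dots,c_n$.

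(c) If $c_n\ne0$, keeping to the cheaper side gives $\nu=\Pi-K|c_n|\le\Pi-K$. Otherwise $c_k\notin[0,U]$ for some $k$, and White changes sides in the last link of the zones of step $k$. If $c_k<0$, she keeps left below this link and right above it, obtaining
\[
\nu=\Pi+Kc_k-K(c_n-c_k)=\Pi+2Kc_k\le\Pi-2K.
\]
If $c_k>U$, she keeps right below it and left above it, obtaining
\[
\nu=\Pi-Kc_k+\lambda+K(c_n-c_k)=\Pi-2K(c_k-U)\le\Pi-2K.
\]

(d) At a given seam, let $\Omega$ and $c$ be the sums of $\omega$ and $\alpha$ over the frames below it. We claim that the part of a route below the seam has nominal cost at least $\Omega+Kc$ if it ends on the left, and at least $\Omega-Kc$ if it ends on the right. At the top seam $\Omega=\Pi$ and $c=0$, so the claim proves (d).

The claim holds at the bottom seam. An open frame preserves it, since no traversal of an open frame changes sides. Consider a closed frame with pair $(\omega,\alpha)$. Put $c'=c+\alpha$ and $\mu=\min(p,q)=\omega-K|\alpha|$. We have
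\begin{equation}\label{eq:mu}
2\mu\ge\omega+\lambda.
\end{equation}
This is an equality for a link, and follows from $\omega\ge3\lambda$ for a switch. In particular $2\mu\ge\max(p,q)$. So by Lemma~\ref{lem:cost}, a traversal from left to left has nominal cost at least $\omega+K\alpha$, and one from right to right at least $\omega-K\alpha$. Both preserve the claim.

For the other traversals we use $0\le c,c'\le U$. One from left to right has nominal cost at least $\mu$. Since $|\alpha|\le c+c'$, the total becomes at least
\[
\Omega+Kc+\omega-K|\alpha|\ \ge\ \Omega+\omega-Kc'.
\]
One from right to left has nominal cost at least $2\mu$. By~\eqref{eq:mu} and $K(c+c')\le\lambda$, the total becomes at least
\[
\Omega-Kc+\omega+\lambda\ \ge\ \Omega+\omega+Kc'.\qedhere
\]
\end{proof}

\subsubsection{Stages of play}

In Stage~1 the players fill the boxes. We first study an idealized version, the \term{draft}, in which they alternately take switches, White first, until none remain. Taking a switch stands for opening it in White's case and closing it in Black's. Let $B$ be the set that Black takes.

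\begin{lemma}\label{lem:draft}
The winner of the counter game has a draft strategy that always takes a remaining switch of highest level and guarantees the following. If the winner is White, then $B$ has level sum at most $E-1$, or is regular and favors White. If the winner is Black, then $B$ has level sum at least $E+1$, or is regular and favors Black.
\end{lemma}

\begin{proof}
Let X be the winner. Turn $t$ of the counter game and move $3t-2$ of the draft belong to the same player. Suppose X is to make move $3t-2$, both switches of step $\sigma(t)$ remain and have the highest remaining level, and the switches of each of the steps $\sigma(1),\dots,\sigma(t-1)$ have been split between the players. Then X reads the increments of these earlier steps from Black's switches and asks the winning strategy which entry to choose on turn $t$. If X is Black, he takes the switch of that entry. If X is White, she takes the other one. In all other situations X takes any switch of highest level.

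Only $j-1$ switches are gone before move $j$, so if X makes that move, X obtains level at least $e_j$. If this inequality is ever strict, the level sum of $B$ is at most $E-1$ when X is White and at least $E+1$ when X is Black.

Suppose it is never strict. Then $B$ has level sum $E$, and X takes exactly one switch of each step, so $B$ is regular. Whenever X makes move $3t-2$, the highest remaining level is $e_{3t-2}$. Exactly $3t-3$ switches have higher level, so these are precisely the ones already taken. The situation in the first paragraph therefore arises at each such move. Hence the increments given by $B$ form a play of the counter game in which X follows the winning strategy.
\end{proof}

The actual game offers many other moves. Call a wall placed during play \term{stray} unless it is a box wall, or a cutting wall for a spare strand of a switch that is already filled. The next lemma shows that one stray wall in a zone cannot make the intended moves there illegal.

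\begin{lemma}\label{lem:legal}
Suppose White's pawn is in the first frame or the cellar, and consider a zone containing at most one stray wall. If its switch is empty, then both box walls are legal. If its switch is filled, then any cutting wall for one of its spare strands is legal, provided that it conflicts with no wall on the board.
\end{lemma}

\begin{proof}
There is no conflict, by Lemma~\ref{lem:geometry}(a) or by assumption, and Black's path is unaffected. We must show that White still has a route after the placement. Let $\pi$ be a route before it. The new wall lies in the switch, so the parts of $\pi$ outside the switch survive. The switch is now filled, and only the stray wall can have removed an edge from its lanes. A link with no stray wall is connected.

If neither link of the zone contains a stray wall, then by Lemma~\ref{lem:geometry}(b) one lane of the switch is intact. White can follow $\pi$ into the zone, pass through the lower link to this lane, and rejoin $\pi$ through the upper link.

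Otherwise both lanes are intact. If the stray wall lies in the lower link, she can follow $\pi$ until it enters the switch, take the lane that starts there, and rejoin $\pi$ through the upper link. If it lies in the upper link, she can use the lower link to reach the lane that ends where $\pi$ leaves the switch.
\end{proof}

\begin{lemma}\label{lem:black}
If Black wins the counter game, then he can force a win in the Quoridor position.
\end{lemma}

\begin{proof}
Call a switch \emph{available} if it is empty and its zone contains at most one stray wall. On each of his first $m$ turns, Black closes an available switch of highest level. As long as every move by White has opened a box, he chooses it by the strategy of Lemma~\ref{lem:draft}. The first frame has height $\lambda+2>m$, so White's pawn cannot get beyond it during these turns. Black's moves are therefore legal by Lemma~\ref{lem:legal}.

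White can make a switch unavailable only by spending one move on its box or two moves on stray walls in its zone. So before Black's $k$th move at most $2k-1$ switches are unavailable, and he closes one of level at least $e_{2k}$. The levels of his $m$ switches thus sum to at least $E$. There are three cases for White's first $m$ moves.
\begin{itemize}
\item Some move does not fill a box. Then at most $2m-2$ switches are unavailable before Black's $m$th move, so he closes one of level at least $e_{N-1}=e_N+1$. His levels sum to at least $E+1$, and Lemma~\ref{lem:routes}(a) applies.
\item Some move closes a box. Then the weights of the closed switches sum to at least $mW+\gamma E+W$. Since $W\ge\gamma$, Lemma~\ref{lem:routes}(a) applies.
\item Every move opens a box. By Lemma~\ref{lem:draft}, part (a) or part (d) of Lemma~\ref{lem:routes} applies.
\end{itemize}
Here we apply Lemma~\ref{lem:routes} to the graph $G$ obtained from the initial position by adding just the box walls of the first $m$ rounds. By~\eqref{eq:lower}, the distance in $G$ from $(1,1)$ to White's goal is at least $T+\Pi$. Every pawn move she makes, during these rounds or later, follows an edge of $G$. So she needs at least $T+\Pi$ turns. Black walks down his corridor and finishes on his turn number $m+d<T+\Pi$.
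\end{proof}

Now suppose White wins the counter game. Her pawn will stay at $(1,1)$ until Stage~4. In Stage~1 she opens a box on every turn until none is empty. As long as every move by Black has closed a box, she follows Lemma~\ref{lem:draft}. Otherwise, if Black has just placed a stray wall in a zone whose switch is empty, she opens that switch, and if not, she opens any empty switch.

\begin{lemma}\label{lem:stage1}
White's moves in Stage~1 are legal. At the end of the stage, one of the following holds.
\begin{enumerate}
\item[(i)] Black has no walls left, and some route has $\nu\le\Pi-K$.
\item[(ii)] At most $m-1$ switches are closed.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, after each of White's moves no zone with an empty switch contains a stray wall. So the zone she plays in contains at most one, and Lemma~\ref{lem:legal} applies.

Suppose (ii) fails, so that Black closes $m$ switches. White has opened a switch before each of his turns up to his last closing, and there are only $2m$ switches. So his closings are exactly his first $m$ moves. The stage was then a draft in which White followed Lemma~\ref{lem:draft}, and (i) follows from Lemma~\ref{lem:routes}(b) and~(c).
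\end{proof}

In case (i), White goes straight to Stage~4. In case (ii), Black may have placed stray walls or kept some in reserve, and she first plays two more stages. In Stage~2, as long as some zone with at most one stray wall has an intact spare strand in its switch, she cuts that strand. In Stage~3, she considers the strands of all switches one at a time. If the strand is intact, she picks a cutting wall for it that conflicts with no wall on the board, and plays it if it is legal. In all other cases she passes to the next strand without using a turn.

\begin{lemma}\label{lem:prune}
In case (ii), White can carry out Stages~2 and~3 in at most $6N$ turns. From then on, every remaining edge of a strand of a switch is a bridge of White's graph, and every route from $(1,1)$ has
\[
\nu\le2(2N+2)\lambda+(m-1)W^+.
\]
\end{lemma}

\begin{proof}
White cuts each of the $6N$ strands at most once. With Stage~1 she uses at most $7N$ walls, so at most $8N$ are placed by the two players together. A placed wall conflicts with at most four possible walls, itself included. By Lemma~\ref{lem:geometry}(c) and~\eqref{eq:range}, each strand initially has more than $32N$ cutting walls. So one that conflicts with nothing always exists. In Stage~2 it is legal by Lemma~\ref{lem:legal}.

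At the end of Stage~2, let $k$ be the number of closed switches and $j$ the number of zones with at least two stray walls. All these closing walls and stray walls were placed by Black, so $k+2j\le m$. Together with $k\le m-1$, this gives $k+j\le m-1$.

In a zone with at most one stray wall at that time, neither spare strand of the switch is intact, so a route must follow a lane. Its nominal cost in the switch is $0$ if the switch is open and at most $W^+$ if it is closed. In the other $j$ zones, Lemma~\ref{lem:cost} gives the bounds $W^+$ and $2W^+$ respectively. The switches therefore contribute at most $(k+j)W^+\le(m-1)W^+$. Each link contributes at most $2\lambda$. Later walls create no new routes, so the bound persists.

Finally, a cycle through one edge of a strand contains the whole strand, and so does a route from $(1,1)$. If a strand has lost an edge, its remaining edges lie on no cycle and are bridges. If a strand is still intact after Stage~3, then White's cutting wall for it was illegal, which means that every route used the strand. Its edges are then bridges as well. A bridge remains a bridge when other edges are removed.
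\end{proof}

Stage~4 is the race. On each turn, White takes one step along a currently shortest route.

\begin{lemma}\label{lem:white}
If White wins the counter game, then she can force a win in the Quoridor position.
\end{lemma}

\begin{proof}
White spends at most $7N$ turns before Stage~4. In case (i), by~\eqref{eq:upper}, she finishes within
\begin{equation}\label{eq:finish}
7N+T+(\Pi-K)+27N\ \le\ T+\Pi-K/2\ =\ d
\end{equation}
turns.

In case (ii), we must bound the delay caused by walls that Black places during the race. By Lemma~\ref{lem:prune}, the only edges of a switch that can fail to be bridges are the twelve outside its strands and dead ends. A link has at most $12(\lambda+2)$ edges, and at most $6N+16$ edges of White's graph lie in no frame. So the number of edges that are not bridges is at most
\[
12(2N+2)(\lambda+2)+18N+16\ \le\ 30N\lambda.
\]
Take shortest routes just before and just after one of Black's placements. Both are simple paths with the same ends in the earlier graph, so they contain the same bridges of that graph. The placement thus increases White's distance by at most $30N\lambda$. Black has at most $m$ walls, so the total delay is at most $15N^2\lambda$.

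Let $\nu$ be the nominal cost of a shortest route at the start of Stage~4. Using Lemma~\ref{lem:prune}, $\Pi\ge(2N+2)\lambda+mW$, and $K\le\lambda$, we obtain
\[
(\Pi-K)-(\nu+15N^2\lambda)\ \ge\ W-\Bigl(2N+3+\frac{N^3}{2}+15N^2\Bigr)\lambda\ \ge\ 0,
\]
since $W=4N^3\lambda$ and $N\ge6$. So~\eqref{eq:finish} bounds her number of turns in this case too. Black needs at least $d$ turns and White moves first, so she wins.
\end{proof}

Lemma~\ref{lem:counter}, Proposition~\ref{prop:size}, and Lemmas~\ref{lem:black} and~\ref{lem:white} prove Theorem~\ref{thm:hard} for boards with $w\ge6$ files.

\subsubsection{Boards with few ranks, and reachable positions}\label{sec:variants}

Fix $h\ge7$. Take files 1--6 of ranks $0,\dots,T+1$, with the walls of the frames and the cellar. Seal the far end with $H(1,T+1)$, $H(3,T+1)$, and $H(5,T+1)$. Add the fence walls $V(6,y)$ for even $y$ with $0\le y\le T-2$. If $h>7$, also add $V(0,y)$ for even $y$ with $0\le y\le T$. Now lay this strip on its side, so that its file $i$ becomes rank $h-7+i$ of the new board.

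In the strip's own coordinates, White can leave it only from $(6,T)$ or $(6,T+1)$, and doing so takes her to the top rank. A route again consists of one traversal of each frame, the last of which now ends at $R^+$, and it visits at most one extra square. The bounds~\eqref{eq:lower} and~\eqref{eq:upper}, the routes of Lemma~\ref{lem:routes}, and the edge count in Lemma~\ref{lem:white} all allow for this.

For Black we use the coordinates of the new board. Place $H(x,1)$ and $H(x,2)$ for odd $x$ with $1\le x\le d-1$, together with $H(d+1,2)$ and $V(d+1,1)$. From the square $(2,2)$, his only path to the bottom rank runs along rank~2 to file $d+1$ and then down, and has length $d$. Put White's strip to the right of file $d+3$. The proofs of Lemmas~\ref{lem:black} and~\ref{lem:white} now apply unchanged, which completes the proof of Theorem~\ref{thm:hard}. In both constructions the pawns never become adjacent and one player has a forced win, so Corollary~\ref{cor:apart} follows as well.\hfill$\square$

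\begin{proof}[Proof of Corollary~\ref{cor:reach}]
Let the position with $w$ files have $h_0$ ranks. Insert $10h_0$ new ranks between the cellar and Black's corridor, and cap the corridor with one horizontal wall. Neither pawn can enter the new ranks before the game ends, so walls there do not affect the outcome. These ranks can hold $5(w-1)h_0\ge4wh_0$ vertical walls.

The initial supply is now $I=\lfloor110wh_0/81\rfloor$, and the construction uses at most $wh_0\le I-m$ walls. We can therefore add vertical walls in the new ranks until the board holds exactly $I-m$ walls, with room for one more.

From the starting position, let the pawns first walk to their prescribed squares, keeping clear of each other. Black then places all $I-m$ walls. Either player can wait for any even number of turns by stepping back and forth along an edge that is never blocked. If necessary, White places one more wall in the new ranks to correct the parity, so that both players make equally many moves. All placements are legal, since both pawns have paths to their goals in the final position. Black is left with $m$ walls and White with at least $I-1\ge7N$, and it is White's turn.
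\end{proof}

\section{Discussion}\label{sec:disc}

Quoridor is as hard on a board with six files, or with seven ranks, as on a square board. Since a grid with six files has pathwidth at most six, bounding the pathwidth or treewidth of the board cannot give a polynomial-time algorithm for any bound of six or more, unless $\mathrm{P}=\mathrm{PSPACE}$.

We do not know whether six and seven are the smallest possible values. Each half of our frame uses three files for a serpentine, one for a shortcut, and one for a flank. The sixth file keeps the shortcut and the flank apart, so that a single wall cannot cut both. Boards with at most five files or at most six ranks seem to call for a different gadget.

Like the reductions in~\cite{DRV,CM}, ours leaves the players with unequal supplies. It depends on Black having exactly as many walls as he needs for the switches. We have not determined the complexity on narrow boards when the remaining supplies are equal or unlimited.

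Finally, Carboni and Muscillo~\cite{CM} prove hardness for Pinko Pallino and Blockade on unrestricted boards. Both games allow diagonal moves, which change the lengths in Lemma~\ref{lem:cost}, so our proof does not cover them. It would be interesting to know whether a wider frame can carry the same counter in these games.

\end{document}
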